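\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\operatorname{round}_\delta}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\begin{frontmatter}

\title{Convergent Layer-by-Layer Training of Reduced Basis ResNets at Fixed Breadth via Rounded Residual Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reduced basis residual network (ResNet) has $r$ latent coordinates, which hold the input at the first layer and the prediction at the last. Training it greedily can therefore overwrite information that later layers need, and we give a smooth target on which this stops progress permanently. We then prove that two changes restore convergence without widening the network or reinjecting the input: the input is scaled down, and the output of each residual branch is rounded to a grid. The result holds for ReLU or softplus layers of rank at least four and arbitrary square-integrable data, provided each step attains a fixed fraction of the best available decrease in loss. At depth $L$, with scale and grid matched to $L$, the $L^2$ error exceeds that of the best Barron function of norm $B$ by $O(B(r/L)^{1/5})$, for any $B$ bounding the $L^2$ norm of the target. If $r\geq2$ and logarithmically many layers are trained at a time, the exponent improves to $1/2$, up to a logarithm. For bounded outputs and a random Fourier feature class of comparison functions, we give an explicit version with polynomial time and sample complexity. Finally, we show that a phased greedy method with unrounded, invertible rank-one layers converges on data of codimension at least two, and can fail in codimension one.
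\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the adaptive construction of surrogates for a high-dimensional parametric map $m\mapsto q(m)$. O'Leary-Roseberry, Du, Chaudhuri, Martins, Willcox and Ghattas \cite{source} restrict the map to rank-$r$ bases $V_r$ and $\Phi_r$ of its inputs and outputs. They learn the resulting map on $\R^r$ by composing layers
\begin{equation}\label{layer}
z\mapsto z+W_1\sigma(W_0z+b),\qquad W_1,W_0^T\in\R^{r\times k},\quad b\in\R^k,
\end{equation}
of small rank $k$. Layers are appended and trained in turn until the surrogate stops improving. Their experiments use the softplus activation and $k=4$.

Two goals are formulated in \cite{source}: universal approximation ($G_1$), and a construction that finds good approximations ($G_2$). The first is proved there, and the second is supported by experiments. This leaves open whether the sequential construction converges. It also leaves open whether its stopping rule detects the right depth, that is, whether a network that one more layer cannot improve is accurate.

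The obstacle is the fixed breadth. Classical greedy approximation evaluates every new neuron on the original input. A new ResNet layer sees only the current latent state, and the loss pushes all $r$ coordinates of that state toward the output. A layer that is optimal now may merge inputs that have to be distinguished later. One can avoid this by doubling the breadth and reserving half of it for a copy of the input. We ask whether sequential training can succeed without such a copy.

It can, for the following reason. Start from $z=\varepsilon x$, where $x=V_r^Tm$, and round each branch output to the lattice $\delta\Z^r$. Whatever weights the optimizer chooses, every later state has the form $z=\varepsilon x+P(x)$ with $P(x)\in\delta\Z^r$. Consequently
\begin{equation}\label{alias}
\cos(\xi\cdot x+b)=\cos(\varepsilon^{-1}\xi\cdot z+b)\qquad\text{for all }\xi\in(2\pi\varepsilon/\delta)\Z^r .
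\end{equation}
When $\varepsilon\ll\delta$, a fine grid of plane waves in the \emph{input} thus remains available as plane waves in the \emph{state}, at every depth. Each wave is a superposition of indicators of parallel slabs, and four neurons can move one slab. If the residual correlates with a plane wave, some single layer therefore lowers the loss by a quantifiable amount.

\subsection{Relevant work}

The control-flow theory of ResNets \cite{LLS,CLLS} concerns the existence of good weights and the time horizon they require. The closest guarantees for sequential training come from boosting. Huang, Ash, Langford and Schapire \cite{Huang} and Suggala, Liu and Ravikumar \cite{Suggala} obtain convergence under weak learning conditions, which assume that a useful next block exists. The latter work also uses dense connections to counter the loss of information in early layers. Vongkulbhisal, De la Torre and Costeira \cite{DO} prove convergence of sequential least squares when suitably monotone features of the problem instance are supplied at every step. A first-order test for the local usefulness of extra depth is developed in \cite{depth}. We know of no earlier convergence rate for greedy layers of bounded rank and fixed breadth that requires neither a weak learning hypothesis nor separate access to the input.

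Our comparison class and the basic greedy recursion are those of Jones \cite{Jones92} and Barron \cite{Barron}. Correcting a discretized predictor on pieces of its level sets is the mechanism of branching program boosting \cite{MM} and multicalibration \cite{HKRR,GH}, where the input is directly available. Storing information in digits is familiar from capacity and minimal width constructions \cite{BMM,Park}. There the weights are designed by hand, whereas here the stored information must survive layers chosen by an optimizer. We also use random Fourier features \cite{RR} and sample compression \cite{LW}.

Section \ref{sec:shear} combines additive coupling layers \cite{NICE}, Jones's convergence theorem for projection pursuit \cite{Jones87}, and almost surely injective projections, as studied in \cite{BGS}. Greedy coupling layers for density estimation are analyzed in \cite{Draxler}.

\subsection{Contributions}

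Proposition \ref{prop:stall} shows that exact sequential minimization over the layers \eqref{layer} can stall, for every $k<r$. Proposition \ref{prop:cert} shows that, with a scaled input and rounded branches of rank $k\geq4$, the error is controlled by the gain available from the next layer. This yields our main result, Theorem \ref{thm:main}: greedy training at breadth exactly $r$ competes with the Barron class, at a rate whose exponent does not depend on the dimension.

Theorem \ref{thm:main} assumes that each nonconvex layer problem is solved to within a constant factor of its best gain. Theorem \ref{thm:sample} removes this assumption for a smaller comparison class and bounded outputs, and accounts for sampling error. Theorem \ref{thm:shear} treats unrounded invertible layers on low-dimensional data. All proofs are in \ref{app}.

\subsection{Notation and Assumptions}

Let $m\sim\nu$, let $\Phi_r$ have orthonormal columns, and put $X=V_r^Tm$ and $Y=\Phi_r^Tq(m)$. We assume that $q(m)$ and $X$ are square integrable, and rescale $V_r$ so that $\E[XX^T]\preceq I$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Set
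\[
q_r(x)=\E[Y\mid X=x],\qquad \LL(F)=\E|Y-F(X)|^2,\qquad \zeta_r=\|q-\Phi_rq_r(X)\|.
\]
By orthogonality,
\begin{equation}\label{pyth}
\LL(F)=\LL(q_r)+\|q_r-F\|^2,\qquad \|q-\Phi_rF(X)\|^2=\zeta_r^2+\|q_r-F\|^2 .
\end{equation}
The \emph{gain} of an update is the decrease in loss it produces. The activation $\sigma$ is ReLU or softplus. Both satisfy $\sigma(t)-\sigma(-t)=t$.

The Barron ball $\mathcal B_B$ consists of the functions
\begin{equation}\label{barron}
g(x)=\int c(\xi,b)\cos(\xi\cdot x+b)\,d\varrho(\xi,b)
\end{equation}
where $\varrho$ is a probability measure, $c$ is $\R^r$-valued, and $\int|c|(1+|\xi|)\,d\varrho\leq B$. Let
\[
\Delta_B=\inf_{g\in\mathcal B_B}\|q_r-g\|.
\]
Trigonometric sums are dense in $L^2$ of any probability measure, by uniqueness of the Fourier transform. Hence $\Delta_B\to0$ as $B\to\infty$ for every target.

\section{Loss of Information in Sequential Training}

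We first consider the fully sequential variant of \cite[Algorithm 1]{source}, with the latent state initialized at $X$, each layer optimized exactly, and earlier layers frozen.

\begin{proposition}[Sequential minimization can stall]\label{prop:stall}
Let $1\leq k<r$ and $X\sim\mathcal N(0,I_r)$. There is a Lipschitz target $Y=q_r(X)$, smooth if $\sigma$ is softplus, with the following property. The loss has a minimizer among single layers \eqref{layer}. For every such minimizer $F_1$ and every measurable $\Psi$,
\[
\|q_r-\Psi\circ F_1\|^2>1/2 .
\]
\end{proposition}

See \ref{app:stall} for the proof. The optimal first layer folds the latent space, and the rest of the target is odd under the fold. No choice of later layers can repair this.

\section{Learning Reduced Basis Mappings via Rounded ResNets}

\subsection{Rounded Layers and Detection of Depth}

Let $\rd$ round each coordinate to the nearest multiple of $\delta$, with a fixed rule for ties. A \emph{rounded layer} is
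\begin{equation}\label{rlayer}
z\mapsto z+\rd\big(W_1\sigma(W_0z+b)\big),
\end{equation}
with arbitrary weights of a fixed rank $k\geq4$. The skip connection is not rounded. A \emph{rounded ResNet} is the map $F_0(x)=\varepsilon x$ followed by finitely many rounded layers. Given $B>0$ with $B\geq\|q_r\|$ and an accuracy $\eta\in(0,1]$, we take
\begin{equation}\label{params}
\delta=\frac{B\eta^2}{4\sqrt r},\qquad \varepsilon=\frac{B\eta^3}{8\pi r},\qquad \ell_*=2\left\lceil\log_2\frac{32\pi r}{\eta^5}\right\rceil+5 .
\end{equation}
The gain available from $\ell$ more layers is
\[
\Gamma_\ell(F)=\sup_\Psi\big[\LL(F)-\LL(\Psi\circ F)\big],
\]
where $\Psi$ ranges over compositions of $\ell$ rounded layers.

\begin{proposition}[A network that cannot be improved is accurate]\label{prop:cert}
With the parameters \eqref{params}, every rounded ResNet $F$ with $\LL(F)\leq\LL(F_0)$ satisfies
\begin{equation}\label{certa}
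\|q_r-F\|^2\leq(\Delta_B+B\eta)^2+B^2\eta^2+61B\sqrt{r\,\Gamma_1(F)/\eta^3}.
\end{equation}
If $r\geq2$, it also satisfies
\begin{equation}\label{certb}
\|q_r-F\|^2\leq(\Delta_B+B\eta)^2+2B^2\eta^2+12B\sqrt{r\,\Gamma_{\ell_*}(F)}.
\end{equation}
\end{proposition}

See \ref{app:cert} for the proof. Neither bound depends on the depth or the weights of $F$. They provide the weak learning property that boosting analyses assume, and they justify stopping when the available gain is small.

\subsection{Convergence of the Adaptive Construction}

Fix $\theta\in(0,1]$. We call a sequence of rounded ResNets $F_0,F_1,\dots$ \emph{$\theta$-greedy with block length $\ell$} if
\begin{equation}\label{greedy}
\LL(F_{n+1})\leq\LL(F_n)-\theta\,\Gamma_\ell(F_n).
\end{equation}
For $\theta<1$, this can always be achieved by appending $\ell$ layers to the frozen network $F_n$. Earlier layers may also be retrained, provided that \eqref{greedy} still holds.

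\begin{theorem}[Convergence at fixed breadth]\label{thm:main}
Let $k\geq4$ and use the parameters \eqref{params}. Every $\theta$-greedy sequence satisfies
\[
\|q_r-F_n\|\leq\Delta_B+3B\eta
\]
in each of the following cases:
\begin{itemize}
\item[(a)] the block length is $1$ and $n\geq4000\,r/(\theta\eta^5)$;
\item[(b)] $r\geq2$, the block length is $\ell_*$, and $n\geq144\,r/(\theta\eta^2)$.
\end{itemize}
\end{theorem}

See \ref{app:main} for the proof. For fixed $\theta$ and total depth $L$, the error above $\Delta_B$ is $O(B(r/L)^{1/5})$ in case (a) and $O(B\sqrt{r\log L/L})$ in case (b). The second exponent is that of the Jones--Barron bound for shallow networks, whose neurons all read the input directly.

The theorem also gives a constructive counterpart of the representation bound in \cite[Theorem 1]{source}. Suppose $\zeta_r>0$. Choose $B\geq\max\{\|q_r\|,\zeta_r\}$ with $\Delta_B\leq\zeta_r/2$, and let $\eta=\zeta_r/(3B)$. Then \eqref{pyth} gives
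\[
\|q-\Phi_r\circ F_n\circ V_r^T\|\leq2\zeta_r .
\]
This bound holds on the whole parameter space, involves no unknown time horizon, and is attained by every greedy sequence. The depth depends on the target through $B/\zeta_r$, which can be large for rough maps.

\subsection{Finite Samples and an Explicit Algorithm}

The proofs rely on particularly simple layers. A \emph{slab layer} is
\begin{equation}\label{slab}
z\mapsto z+a\,\one\{w\cdot z\in I\},\qquad a\in\delta\Z^r,\quad w\in\R^r,\quad I\text{ an interval}.
\end{equation}
For a given normal $w$, the best slab layer on a finite sample can be found by enumeration. Drawing the normals at random gives Algorithm \ref{alg}. In this subsection $B=1$, and $\tilde\xi$ denotes $\xi$ with each coordinate rounded toward zero to a multiple of $2\pi\varepsilon/\delta=\eta/\sqrt r$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Given data $(X_i,Y_i)_{i=1}^N$, a frequency law $\varrho$, and $\eta\in(0,1]$
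\STATE Set $F_0(x)=\varepsilon x$ and $L=\lceil15000\,r^2\eta^{-7}\rceil$
\FOR{$l=0,\dots,L-1$}
\STATE Draw $(\xi,b)\sim\varrho$ independently
\STATE For each $w\in\{\tilde\xi/\varepsilon,e_1,\dots,e_r\}$, list the closed intervals with endpoints among the numbers $w\cdot F_l(X_i)$
\STATE For each resulting slab, let $a$ be the rounded mean of $Y_i-F_l(X_i)$ over the samples whose states lie in it
\STATE Append the slab layer of least training loss to obtain $F_{l+1}$
\ENDFOR
\RETURN the map $f=\clip\circ F_l$, $0\leq l\leq L$, of least training loss, where $\clip$ is the projection onto $[-1,1]^r$
\end{algorithmic}
\caption{Sequential Construction with Slab Layers}
\label{alg}
\end{algorithm}

Let $\mathcal K_\varrho$ be the set of functions \eqref{barron} with the given $\varrho$ and $\int|c|^2(1+|\xi|)\,d\varrho\leq1$.

\begin{theorem}[Polynomial time and sample complexity]\label{thm:sample}
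Assume $|Y|\leq1$, and let the $N\geq2$ samples be independent copies of $(X,Y)$. Algorithm \ref{alg} uses $L$ draws from $\varrho$ and $O(Lr^2N^2)$ arithmetic operations. For an absolute constant $C$,
\[
\E\|q_r-f\|^2\leq\Big(\inf_{g\in\mathcal K_\varrho}\|q_r-g\|+\eta\Big)^2+3\eta^2+C\sqrt{\frac{r^3L\log(rN/\eta)}{N}} .
\]
Moreover, $f$ is the $L^2$ limit of an explicit family of unrounded networks, each consisting of $F_0$ and at most $L+r$ layers \eqref{layer} of rank four.
\end{theorem}

See \ref{app:sample} for the proof. The last statement returns the surrogate to the architecture of \cite{source}, at the price of steep layers.

\section{Sequential Training with Invertible Layers}\label{sec:shear}

In the aerodynamic example of \cite{source}, four inputs are mapped affinely into ten latent coordinates. When the latent data have low dimension, neither rounding nor scaling is needed. We use the rank-one \emph{shears}
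\begin{equation}\label{shear}
z\mapsto z+c\,a\,\sigma(w\cdot z+b),\qquad |a|=1,\quad w\perp a,\quad c\in\R,
\end{equation}
which are inverted by changing the sign of $c$.

Training starts from $Z=X$ and proceeds in phases. At the start of a phase, draw $a$ uniformly from the unit sphere, let $\Pi$ be the orthogonal projection onto $a^\perp$, and put
\[
G=\big\|\E[a\cdot(Y-Z)\mid\Pi Z]\big\|^2 .
\]
Append shears with this fixed $a$. Each uses the least squares coefficient $c$ and a neuron whose absolute normalized correlation with the current residual $a\cdot(Y-Z)$ is at least half the supremum. All choices are made measurably. The phase ends once its total gain is at least $G/2$.

\begin{theorem}[Codimension two is the threshold for shears]\label{thm:shear}
Let $r\geq2$. Every phase ends after finitely many layers.
\begin{itemize}
\item[(a)] Suppose $X$ lies almost surely in a countable union of Lipschitz images of $[0,1]^d$, with $d\leq r-2$. For every square-integrable $Y$, the network $F^{(j)}$ after $j$ phases satisfies
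\[
\E\|q_r-F^{(j)}\|^2\leq\Big(1-\frac1{2r}\Big)^j\|q_r(X)-X\|^2 .
\]
\item[(b)] This fails for $d=r-1$. If $X$ is uniform on the unit sphere and $Y=X/2$, no shear lowers the loss.
\end{itemize}
\end{theorem}

See \ref{app:shear} for the proof. In case (a) with $Y=q_r(X)$, the stopping rule simply asks that the mean square residual along $a$ be halved. The theorem bounds the number of phases, but not the number of layers in a phase.

\section{Conclusion}

Sequential minimization in a reduced latent space can fail because the prediction overwrites the input. With a scaled input and rounded branches, a fine grid of Fourier features of the input survives at every depth. The gain of the next layer then controls the error, and greedy training approaches Barron targets at a rate with a dimension-independent exponent.

Several questions remain. We do not claim that the exponent $1/5$ is optimal, or that scaling and rounding are each necessary. We have not shown that gradient descent achieves \eqref{greedy}. The guarantees are in $L^2$ and do not cover derivatives of the surrogate, and we have not tested the methods numerically.

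\appendix
\section{Analysis}\label{app}

\subsection{Proof of Proposition \ref{prop:stall}}\label{app:stall}

Let $h(t)=3(\sin t-e^{-1/2}t)$ and
\[
q_r(x)=x-2\sum_{i=1}^k\sigma(x_i)e_i+h(x_1)e_{k+1}.
\]
The function $h$ is odd, $\E[X_1h(X_1)]=0$, and
\[
\mu:=\E h(X_1)^2=9\Big(\frac{1-e^{-2}}2-e^{-1}\Big)\in(1/2,1).
\]
Since $\sigma(t)-t/2$ is even, $h(X_1)$ is orthogonal to every $\sigma(X_i)$, and $\operatorname{Var}\sigma(X_i)\geq1/4$. The second moment matrix of $Y-X$ is therefore block diagonal. Its leading $k\times k$ block is at least $I$, its next diagonal entry is $\mu$, and the rest is zero.

The branch of a layer takes values in some $k$-dimensional subspace $U$. Its loss is at least $\E\operatorname{dist}(Y-X,U)^2\geq\mu$. Because $\mu<1$, equality holds exactly when $U=\operatorname{span}(e_1,\dots,e_k)$ and the branch equals $-2\sum_{i\leq k}\sigma(X_i)e_i$ almost surely. This branch is admissible, so it is the minimizer.

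The function $t-2\sigma(t)$ is even. Hence $\Psi\circ F_1$ is even in $x_1$ for every $\Psi$. The odd part of $q_r$ in $x_1$ is $h(x_1)e_{k+1}$, so $\|q_r-\Psi\circ F_1\|^2\geq\mu$. \qed

\subsection{Three Lemmas on Slab Layers}

Put $\kappa=\sqrt r\,\delta/2$ and $s(t)=\sigma(t+1)-\sigma(t)$. For both activations,
\begin{equation}\label{sigmoid}
0\leq s\leq1,\qquad|s(t)-\one\{t>0\}|\leq e^{1-|t|}.
\end{equation}

\begin{lemma}\label{lem:slab}
Appending at most $\ell$ slab layers to $F$ gains at most $\Gamma_\ell(F)$.
\end{lemma}

\begin{proof}
As $\lambda\to\infty$, the functions $s(\lambda(t-t_0)\pm\sqrt\lambda)$ converge pointwise to $\one\{t\geq t_0\}$ and $\one\{t>t_0\}$, respectively. So the indicator of any interval is a pointwise limit of functions $\chi_\lambda$ with $|\chi_\lambda|\leq1$, each made of at most four neurons. For each $z$, the rounded branch $\rd(a\chi_\lambda(w\cdot z))$ equals $a\one\{w\cdot z\in I\}$ once $\lambda$ is large. By induction the same holds for a composition of such layers. The displacements are bounded uniformly in $\lambda$, so the gains converge. Layers with $W_1=0$ pad the length to $\ell$.
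\end{proof}

Given a square-integrable random vector $R$ and $\Gamma\geq0$, call an event $S$ \emph{$\Gamma$-inert} if
\[
\E[(2a\cdot R-|a|^2)\one_S]\leq\Gamma\qquad\text{for all }a\in\delta\Z^r .
\]
When $R$ is the residual, the left side is the gain from translating the state by $a$ on $S$.

\begin{lemma}\label{lem:cos}
(i) If $S$ is $\Gamma$-inert and has probability $p$, then
\[
|\E[R\one_S]|\leq\sqrt{p\Gamma}+p\kappa,\qquad|\E[R_i\one_S]|\leq\sqrt{p\Gamma}+p\delta/2 .
\]
(ii) Let $T$ be a real random variable in $L^2$ and $\Omega$ an event. If $\Omega\cap\{T\in I\}$ is $\Gamma$-inert for every interval $I$, then for all $b$,
\[
|\E[R\cos(T+b)\one_\Omega]|\leq3\sqrt{\Gamma(1+\|T\|)}+\kappa .
\]
\end{lemma}

\begin{proof}
(i) Assume $p>0$, and let $\bar R=\E[R\mid S]$ and $a=\rd(\bar R)$. Then
\[
\Gamma\geq p\sum_i\big(\bar R_i^2-(\bar R_i-a_i)^2\big).
\]
Each summand is nonnegative and at least $\bar R_i^2-\delta^2/4$. Thus $|\bar R|^2\leq\Gamma/p+\kappa^2$ and $\bar R_i^2\leq\Gamma/p+\delta^2/4$.

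(ii) Shifting $b$ by a multiple of $\pi$ changes at most a sign, so assume $|b|\leq\pi/2$. Define the integer $J$ by $T+b\in((J-\frac12)\pi,(J+\frac12)\pi]$, and let $p_j=\PP(J=j)$. The event
\[
S_{j,u}=\Omega\cap\{J=j,\ |\cos(T+b)|>u\}
\]
has the form $\Omega\cap\{T\in I\}$, and
\[
\cos(T+b)\one_\Omega=\sum_j(-1)^j\int_0^1\one_{S_{j,u}}\,du .
\]
By (i), the quantity to be bounded is at most $\sqrt\Gamma\sum_j\sqrt{p_j}+\kappa$. Put $A=1+\|T\|/\pi$, so that $\|J\|\leq A$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_j\sqrt{p_j}\Big)^2\leq\sum_jp_j\Big(1+\frac{j^2}{A^2}\Big)\sum_j\frac1{1+j^2/A^2}\leq2(1+\pi A)\leq9(1+\|T\|).\qedhere
\]
\end{proof}

The next lemma moves exponentially many parallel slabs with a short block of layers. The block records the index of each slab along a transverse direction, stacks the slabs, moves them together, and then unstacks them.

\begin{lemma}\label{lem:block}
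Let $r\geq2$, $Z=F(X)$, $R=Y-Z$, and $0\neq w\in(2\pi/\delta)\Z^r$. Define $\tau>0$ by $w\cdot\delta\Z^r=\tau\Z$, and let $J(z)=\lfloor w\cdot z/\tau+1/2\rfloor$. For an integer $p\geq0$, put
\[
T=w\cdot Z-\tau J(Z),\qquad\Omega=\{-2^p\leq J(Z)<2^p\}.
\]
Then $\Omega\cap\{T\in I\}$ is $\Gamma_{2p+5}(F)$-inert for every interval $I$.
\end{lemma}

\begin{proof}
We may assume $I\subset[-\tau/2,\tau/2)$. Fix $a\in\delta\Z^r$. Choose $u,v\in\delta\Z^r$ with $w\cdot u=\tau$, $w\cdot v=0$ and $v\neq0$. For a positive integer $H$, apply the following $2p+5$ slab layers, where $z$ always denotes the current state.
\begin{enumerate}
\item Add $2^pu$.
\item For $j=p,\dots,0$, add $2^j(Hv-u)$ if $2^j\leq J(z)<2^{j+1}$.
\item Add $a$ if $w\cdot z\in I$.
\item For $j=p,\dots,0$, subtract $2^j(Hv-u)$ if $v\cdot z/(H|v|^2)>2^j-\frac12$.
\item Subtract $2^pu$.
\end{enumerate}
Let $K=J(Z)+2^p$ on $\Omega$ and $K=0$ elsewhere. On $\Omega$, step 2 runs through the binary digits of $K$. Off $\Omega$, none of its conditions holds. In both cases the state after step 2 is $Z+2^pu+K(Hv-u)$. On $\Omega$ it satisfies $w\cdot z=T$, and off $\Omega$ it satisfies $J(z)\neq0$. Step 3 therefore adds $a$ exactly on $S=\Omega\cap\{T\in I\}$.

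Suppose $|Z|\leq H|v|/4$ and $H|v|>4(2^{p+2}|u|+|a|)$. Throughout step 4, the number $v\cdot z/(H|v|^2)$ then differs by less than $1/2$ from the remaining integer multiple of $Hv-u$. Step 4 thus removes exactly $K(Hv-u)$, and the final state is $Z+a\one_S$.

On $\{|Z|>H|v|/4\}$, the total displacement is $O(H)$, hence at most a constant independent of $H$ times $|Z|$. Since $Z\in L^2$, the displacement converges to $a\one_S$ in $L^2$ as $H\to\infty$. Lemma \ref{lem:slab} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}\label{app:cert}

Dividing $Y$, $\delta$, $\varepsilon$ and the states by $B$, and rescaling the weights, we may assume $B=1$. Then $\kappa=\eta^2/8$ and $r\varepsilon\leq1/(8\pi)$. Write $Z=F(X)$ and $R=Y-Z$. By \eqref{pyth},
\begin{equation}\label{apriori}
\|q_r-F\|\leq\|q_r-F_0\|\leq1+\varepsilon\sqrt r\leq2,\qquad\|Z\|\leq3 .
\end{equation}

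\emph{Step 1: rounding the frequencies.} Let $g\in\mathcal B_1$. Define $\tilde g$ by replacing $\xi$ with $\tilde\xi$ inside the cosine in \eqref{barron}. We have $|\tilde\xi|\leq|\xi|$ and $|\xi-\tilde\xi|\leq\eta$. Since $\E[XX^T]\preceq I$,
\begin{equation}\label{gtilde}
\|g-\tilde g\|\leq\int|c|\,\|(\xi-\tilde\xi)\cdot X\|\,d\varrho\leq\eta .
\end{equation}
Expanding the square gives
\begin{equation}\label{convex}
\LL(F)-\LL(\tilde g)\leq2\,\E[R\cdot\tilde g(X)]-2\,\E[R\cdot Z].
\end{equation}

\emph{Step 2: correlation with the state.} For $t,u\in\R$, the branch $\rd((tz_i+u)e_i)$ needs three neurons. If $u$ is uniform on $[-\delta/2,\delta/2]$, then $\rd(tz_i+u)$ has mean $tz_i$ and variance at most $\delta^2/4$. Averaging the gain over $u$ gives
\[
\Gamma_1(F)\geq2t\,\E[R_iZ_i]-t^2\|Z_i\|^2-\delta^2/4 .
\]
Optimizing over $t$ yields $|\E[R_iZ_i]|\leq\|Z_i\|(\sqrt{\Gamma_1(F)}+\delta/2)$. Since $\sum_i\|Z_i\|\leq3\sqrt r$,
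\begin{equation}\label{state}
|\E[R\cdot Z]|\leq3\sqrt{r\Gamma_1(F)}+3\kappa .
\end{equation}

\emph{Step 3: one layer.} Put $w=\tilde\xi/\varepsilon\in(2\pi/\delta)\Z^r$. Because $Z-\varepsilon X\in\delta\Z^r$, identity \eqref{alias} gives $\cos(\tilde\xi\cdot X+b)=\cos(w\cdot Z+b)$. By Lemma \ref{lem:slab}, every event $\{w\cdot Z\in I\}$ is $\Gamma_1(F)$-inert. Also $\|w\cdot Z\|\leq3|\xi|/\varepsilon$. Lemma \ref{lem:cos}(ii) now gives
\begin{equation}\label{wave}
|\E[R\cos(\tilde\xi\cdot X+b)]|\leq3\sqrt{3(1+|\xi|)\Gamma_1(F)/\varepsilon}+\kappa .
\end{equation}
Integrate this against $|c|\,d\varrho$, and insert the result and \eqref{state} in \eqref{convex}:
\[
\LL(F)-\LL(\tilde g)\leq6\big(\sqrt3+\sqrt{r\varepsilon}\big)\sqrt{\Gamma_1(F)/\varepsilon}+8\kappa\leq12\sqrt{\Gamma_1(F)/\varepsilon}+\eta^2 .
\]
Use \eqref{pyth}, \eqref{gtilde} and $12\sqrt{8\pi}<61$, and take the infimum over $g$. This proves \eqref{certa}.

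\emph{Step 4: a block of layers.} Let $p=\lceil\log_2(32\pi r/\eta^5)\rceil$, so that $\ell_*=2p+5$ and $2^p\geq4/(\varepsilon\eta^2)$. Write $\Gamma=\Gamma_{\ell_*}(F)\geq\Gamma_1(F)$. For $w\neq0$, take $\tau,T,\Omega$ from Lemma \ref{lem:block}. The number $\tau$ is a multiple of $2\pi$, and $T$ is the representative of $\tilde\xi\cdot X$ modulo $\tau$ in $[-\tau/2,\tau/2)$. Hence
\[
\cos(\tilde\xi\cdot X+b)=\cos(T+b),\qquad\|T\|\leq\|\tilde\xi\cdot X\|\leq|\xi| .
\]
Outside $\Omega$ we have $|w\cdot Z|\geq\pi2^p$, so Chebyshev's inequality gives $\PP(\Omega^c)^{1/2}\leq|\xi|\eta^2/4$. Conditioning on $X$ and using \eqref{apriori} bounds the contribution of $\Omega^c$ by $|\xi|\eta^2/2$. Lemmas \ref{lem:cos}(ii) and \ref{lem:block} therefore give
\[
|\E[R\cos(\tilde\xi\cdot X+b)]|\leq3\sqrt{(1+|\xi|)\Gamma}+\kappa+|\xi|\eta^2/2 .
\]
For $w=0$, the same bound follows from Lemma \ref{lem:cos}(i) applied to the whole space. Integrating as before,
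\[
\LL(F)-\LL(\tilde g)\leq6(1+\sqrt r)\sqrt\Gamma+8\kappa+\eta^2\leq12\sqrt{r\Gamma}+2\eta^2 .
\]
This proves \eqref{certb}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Again take $B=1$, and set $u_n=\|q_r-F_n\|^2-(\Delta_1+\eta)^2-2\eta^2$. This sequence is nonincreasing, so Proposition \ref{prop:cert} applies to every $F_n$. Whenever $u_n>0$, that proposition and \eqref{greedy} give $u_{n+1}\leq u_n-\beta u_n^2$, where
\[
\beta=\frac{\theta\eta^3}{61^2r}\ \text{ in case (a)},\qquad\beta=\frac{\theta}{144r}\ \text{ in case (b)}.
\]
If $u_{n+1}>0$, it follows that $1/u_{n+1}\geq1/u_n+\beta$. Hence $u_n\leq1/(\beta n)$ for all $n\geq1$. For the stated values of $n$ this is at most $\eta^2$, and so
\[
\|q_r-F_n\|\leq\sqrt{(\Delta_1+\eta)^2+3\eta^2}\leq\Delta_1+3\eta .
\]
\qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

For each of the $r+1$ normals, sorting and prefix sums evaluate all slabs in $O(rN^2)$ operations. This gives the operation count.

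Write $\E_N$ and $\LL_N$ for the empirical mean and loss. The pointwise loss of a clipped network lies in $[0,4r]$. The event $\mathcal G=\{\varepsilon^2\E_N|X|^2\leq1\}$ fails with probability at most $\varepsilon^2r$, so its complement contributes at most $4r^2\varepsilon^2\leq\eta^2$ to $\E\LL(f)$. Every selected layer has nonnegative gain. Hence on $\mathcal G$ we have $\LL_N(F_l)\leq4$ and $\E_N|F_l(X)|^2\leq9$ for all $l$.

\emph{Training error.} Fix $g\in\mathcal K_\varrho$. Then $\int|c|\,d\varrho\leq1$, so $|\tilde g|\leq1$ and \eqref{gtilde} holds. Condition on data in $\mathcal G$ and on $F_l$. Put $Z=F_l(X)$, $R=Y-Z$ and $\bar Z=\clip Z$. Since $\tilde g$ takes values in $[-1,1]^r$, we have $(Z-\bar Z)\cdot(\tilde g-\bar Z)\leq0$. Therefore
\[
D_l:=\LL_N(\clip\circ F_l)-\LL_N(\tilde g)\leq2\E_N[(Y-\bar Z)\cdot(\tilde g-\bar Z)]\leq2\E_N[R\cdot(\tilde g-\bar Z)].
\]
Let $\gamma_l(\xi)$ be the gain of the next layer when $\xi$ is drawn, and let $\bar\gamma_l=\int\gamma_l\,d\varrho$. The rounded mean is the best lattice translation of a slab. So, under the empirical law, all slabs with normal $\tilde\xi/\varepsilon$ are $\gamma_l(\xi)$-inert, and all coordinate slabs are $\bar\gamma_l$-inert. The derivation of \eqref{wave}, followed by the Cauchy--Schwarz inequality in $\varrho$, gives
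\[
|\E_N[R\cdot\tilde g]|\leq3\sqrt{3\bar\gamma_l/\varepsilon}+\kappa .
\]
Next, $\bar Z_i=\int_0^1(\one\{Z_i>u\}-\one\{Z_i<-u\})\,du$. By Lemma \ref{lem:cos}(i),
\[
|\E_N[R\cdot\bar Z]|\leq r\sqrt{2\bar\gamma_l}+\frac\delta2\sum_i\E_N|Z_i|\leq r\sqrt{2\bar\gamma_l}+3\kappa .
\]
Together these give $D_l\leq12\sqrt{r\bar\gamma_l/\varepsilon}+\eta^2$. The gains sum to at most $4$. Averaging over $l<L$ and using Jensen's inequality, we obtain on $\mathcal G$
\begin{equation}\label{train}
\E[\LL_N(f)\mid\text{data}]\leq\LL_N(\tilde g)+24\sqrt{r/(\varepsilon L)}+\eta^2\leq\LL_N(\tilde g)+2\eta^2 .
\end{equation}

\emph{Sampling error.} Now condition on the drawn frequencies, which are independent of the data. A layer is specified by one of $r+1$ normals, two sample indices, and a lattice vector $a$. On $\mathcal G$ every sample residual has norm at most $2\sqrt N$, so $|a_i|\leq2\sqrt N+\delta$. Thus $f$ has one of $M$ descriptions, where $\log M\leq C'rL\log(rN/\eta)$ for an absolute constant $C'$.

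For a fixed description, the network depends on at most $2L$ samples and is independent of the others. Those $2L$ samples contribute at most $8rL/N$ to $\LL-\LL_N$. For the others, Hoeffding's lemma and the sub-Gaussian maximal inequality apply. Hence
\[
\E\max_{\text{descriptions}}|\LL-\LL_N|\leq\frac{8rL}N+4r\sqrt{\frac{\log(2M)}{2N}} .
\]
Combine this with \eqref{train}, the identity $\E\LL_N(\tilde g)=\LL(\tilde g)$, and the contribution of $\mathcal G^c$. By \eqref{pyth} and \eqref{gtilde}, the stated bound follows when $L\leq N$. When $L>N$ it is trivial for large enough $C$.

\emph{Removing the rounding.} In each slab layer replace $\one\{t_1\leq t\leq t_2\}$ by
\[
s\big(\lambda(t-t_1)+\sqrt\lambda\big)-s\big(\lambda(t-t_2)-\sqrt\lambda\big).
\]
This gives a layer \eqref{layer} of rank four. Fix $x$, and suppose the state entering this layer differs from the original one by $O(e^{-\sqrt\lambda})$. For large $\lambda$, both arguments of $s$ then have the correct sign and modulus at least $\sqrt\lambda-1$. By \eqref{sigmoid}, the outgoing error is again $O(e^{-\sqrt\lambda})$. Induction gives pointwise convergence through all the layers.

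Finally, the $r$ layers
\[
z_i\mapsto z_i-\lambda^{-1}\big[\sigma(\lambda(z_i-1))-\sigma(-\lambda(z_i+1))\big]
\]
approximate $\clip$ uniformly. The resulting networks are uniformly bounded for $\lambda\geq1$ and converge pointwise to $f$. They therefore converge in $L^2$. \qed

\subsection{Proof of Theorem \ref{thm:shear}}\label{app:shear}

We use the following theorem \cite{Jones87,Temlyakov}. Let $\mathcal D$ be a set of unit vectors in a Hilbert space, with closed span $\mathcal H_0$. Suppose that $f_{n+1}=f_n-\langle f_n,\phi_n\rangle\phi_n$, where $\phi_n\in\mathcal D$ and
\[
|\langle f_n,\phi_n\rangle|\geq\tfrac12\sup_{\phi\in\mathcal D}|\langle f_n,\phi\rangle| .
\]
Then $f_n$ converges in norm to the component of $f_0$ orthogonal to $\mathcal H_0$.

During a phase, $\Pi Z$ does not change. The available neurons $\sigma(w\cdot\Pi Z+b)$ therefore form a fixed dictionary. By \eqref{sigmoid}, its closed span contains the indicators of all half-spaces in $\Pi Z$. A finite signed measure that vanishes on all half-spaces is zero, so this span consists of all square-integrable functions of $\Pi Z$. The quoted theorem shows that the total gain tends to $G$. Hence the phase ends after finitely many layers, and it ends at once if $G=0$.

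(a) The network at the start of a phase is bi-Lipschitz. So $X$ is a function of $Z$, and $Z$ lies almost surely in a countable union $\mathcal M$ of Lipschitz images of $[0,1]^d$. For fixed $z$, the set of directions
\[
\pm\frac{z'-z}{|z'-z|},\qquad z'\in\mathcal M\setminus\{z\},
\]
has Hausdorff dimension at most $d<r-1$. It is thus a null subset of the sphere.

The set of pairs $(z,a)$ for which the line $z+\R a$ meets $\mathcal M\setminus\{z\}$ is $\sigma$-compact. By Fubini's theorem, for almost every $a$ the map $\Pi$ is injective on a Borel subset of $\mathcal M$ of full probability. Its inverse there is Borel, by the Lusin--Souslin theorem. Consequently $\Pi Z$ determines $X$ almost surely, and
\[
G=\|a\cdot(q_r(X)-Z)\|^2 .
\]
The average of $G$ over $a$ is $\|q_r(X)-Z\|^2/r$. The phase gains at least $G/2$, and (a) follows from \eqref{pyth}.

(b) Reflection across $a^\perp$ preserves the law of $X$ and every $\sigma(w\cdot X+b)$ with $w\perp a$. It changes the sign of $a\cdot(Y-X)$. The gain of \eqref{shear} is therefore $-c^2\E[\sigma(w\cdot X+b)^2]\leq0$. Likewise $G=0$ for every $a$, so the network never changes. \qed

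\end{document}
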